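# Optimal Quasi-Self-Concordant Surrogates for Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods minimize a $C$-quasi-self-concordant (QSC) function in $\widetilde O(CR)$ steps, where $R$ is the diameter of a level set. We ask how small $CR$ can be when the level set must approximate a given norm ball. For every symmetric norm on $\mathbb R^n$ we determine the answer, up to a factor $\log n$ and constants in the approximation ratio. It is the degree of flatness beyond which the norm of a vector is essentially Euclidean. For $\ell_p$-regression with fixed $p\ge3$ we determine it up to constants for every $n\times d$ data matrix. The worst case is $\Theta(d^{1/p})$, and Lewis weights attain it. For general norms, a small value of $CR$ forces the space to be nearly Euclidean or to contain a large copy of $\ell_\infty$. Finally, auxiliary variables remove these obstructions for symmetric norms of type 2. They do not rescue the spectral norm, where $CR=\widetilde\Omega(n^{1/3})$ however many are added.

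## 1 Introduction

A quasi-self-concordant (QSC) function has a Hessian that changes by only a constant factor within a ball of radius $1/C$. This property underlies fast algorithms for matrix scaling, logistic regression, and $\ell_p$- and $\ell_\infty$-regression [Bac10, ALOW17, CMTV17, CJJ+20, ABS21]. Ene, Nguyen and Vladu [ENV25] recently showed how to minimize $\sum_{i=1}^n f((Ax-b)_i)$, for $C$-QSC $f$ and $A\in\mathbb R^{n\times d}$, with $\widetilde O(d^{1/3}CR)$ linear system solves. Here $R$ bounds the diameter of the initial level set.

This bound is nearly independent of $n$ only if $CR$ is. When the QSC function stands in for a norm, $CR$ depends on the choice of that function. Softmax approximates $\ell_\infty$ with $CR=O(\log n)$. The loss $|t|^p+\mu t^2$ used in the experiments of [ENV25] has $C=p\mu^{-1/(p-2)}$. To approximate the $\ell_p$ ball it needs $\mu\approx n^{2/p-1}$, so that $C\approx pn^{1/p}$.

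As [ENV25] point out, the trust-region framework also accepts functions that do not decompose over coordinates. This leaves much room for better choices, and we ask:

> *Given a norm, what is the smallest value of $CR$ among all QSC functions with a level set that approximates its unit ball?*

**Definition 1.1.** Let $X$ be a finite-dimensional normed space with unit ball $B$. Let $h$ be $C$-QSC with respect to some seminorm, and let $\mathcal L=\{h\le t\}$ be a compact level set with $t>\min h$. Let $R$ be the diameter of $\mathcal L$ in that seminorm.

- The *cost* of $(h,\mathcal L)$ is $Q=\max\{1,CR\}$.
- It is a *surrogate* for $X$ with *distortion* $\kappa$ if $B\subseteq\mathcal L\subseteq\kappa B$.
- It is a *lifted surrogate* with distortion $\kappa$ if $B\subseteq P(\mathcal L)\subseteq\kappa B$ for an affine map $P$. The domain of $h$ may then have any dimension.

We write $\mathrm{cost}_\kappa(X)$ for the infimum of the cost over surrogates with distortion $\kappa$.

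Given a surrogate and a guess $\lambda$, minimizing $h((Ax-b)/\lambda)$ either finds $x$ with $\|Ax-b\|\le\kappa\lambda$ or shows that the optimum exceeds $\lambda$. Neither the form of $h$ nor the shape of the trust region is restricted.

### 1.1 Our contributions

Throughout, $K$ and $c$ are positive absolute constants that may change from line to line, and $n\ge2$.

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes. We scale it so that $\|e_1\|=1$. Call $x$ *$\tau$-flat* if $\|x\|>\tau\|x\|_\infty$. The *flatness threshold* $\tau_\kappa(X)$ is the least $\tau\ge1$ such that $\|x\|/\|x\|_2$ varies by a factor of at most $\kappa$ over $\tau$-flat vectors. Our main theorem says that this elementary quantity governs the cost.

**Theorem 1.1.** *For every symmetric norm $X$ on $\mathbb R^n$ and every $\kappa\ge1$,*
$$\mathrm{cost}_\kappa(X)\ge\frac{\tau_{K\kappa}(X)}{K\kappa}\qquad\text{and}\qquad \mathrm{cost}_{29\kappa}(X)\le K\,\tau_\kappa(X)\log n .$$
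*The surrogate in the upper bound is QSC with respect to $\|\cdot\|_\infty$.*

The threshold is $1$ for $\ell_2$, for $\ell_\infty$, and for $\max\{\|x\|_\infty,\alpha\|x\|_2\}$ with $\alpha\le1$. It never exceeds the norm of the all-ones vector. For fixed $\kappa$, testing on $0/1$ vectors then gives $\Theta(n^{1/p})$ for $\ell_p$ with any fixed $p\ne2$, and $\Theta(k)$ for the sum of the $k$ largest absolute values.

The factor $\log n$ cannot be removed in general. Hessians on $\mathcal L$ agree up to a factor $e^Q$, so $\mathcal L$ is within $e^{O(Q)}$ of an ellipsoid. Hence $\ell_\infty$ has cost $\Omega(\log n)$.

**Comparison to prior works:** The algorithms of [ABS21, ENV25] reduce QSC minimization to residual problems that mix $\ell_2$ and $\ell_\infty$. Theorem 1.1 is a converse: a symmetric norm with a cheap surrogate must be Euclidean except where it is close to $\ell_\infty$. Smoothness does not detect this obstruction, since $\|x\|_4^2$ has a dimension-free smoothness constant while $\ell_4$ costs $\Omega(n^{1/4})$. The theorem also shows that boxes are nearly optimal trust regions for all symmetric norms.

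For $\ell_p$-regression we give an answer for each data matrix. Let $A$ have full column rank; the vector $b$ can be included as a column. Let $\Lambda_p(A)$ be the least $\Lambda$ for which some $s\in\mathbb R^n_{\ge0}$ satisfies
$$\|s\|_{p/(p-2)}\le1,\qquad \|y\|_p^2\le\Lambda^2\sum_i s_iy_i^2\quad\text{for all }y\in\operatorname{im}(A).\tag{1}$$
This is the best approximation of $\|Ax\|_p$ by a single weighted least squares norm.

**Theorem 1.2.** *Let $3\le p<\infty$ and let $X$ be $\mathbb R^d$ with the norm $\|Ax\|_p$. Then*
$$c\,\Lambda_p(A)^{2/(p-2)}\le\mathrm{cost}_2(X)\le9p\,\Lambda_p(A)^{2/(p-2)} .$$
*Lewis weight overestimates give a surrogate of cost $O(p\,d^{1/p})$ for every $A$. For $A=I_d$ the cost is $\Omega(d^{1/p})$.*

**Comparison to prior works:** The uniform regularizer of [CJJ+20, ABS21, ENV25] gives cost $O(p\,n^{1/p})$. Theorem 1.2 replaces $n$ by $d$, using an $\ell_p$ ball as the trust region. It also shows that, on every instance, no QSC function beats the best reweighted regularizer by more than a factor $O(p)$.

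**General norms:** Without any symmetry we obtain a dichotomy.

**Theorem 1.3.** *Let $X$ have Banach–Mazur distance $D$ from Euclidean space, and suppose it has a surrogate with cost $Q$ and distortion $\kappa$. Then $X$ has a subspace that is $K\kappa Q$-isomorphic to $\ell_\infty^m$, with $m\ge cD/(\kappa\sqrt Q)$.*

**Auxiliary variables:** The formulation in [ENV25] allows extra variables and affine constraints, and lifted surrogates model both. Let $T_2(X)$ be the type 2 constant, defined in Section 2.

**Theorem 1.4.**

*(a) Every symmetric norm $X$ on $\mathbb R^n$ has a lifted surrogate with cost $O(\log n)$ and distortion $O(T_2(X)\log n)$. It is a sum of univariate QSC functions of linear forms. Conversely, a lifted surrogate for any norm $X$, with cost $Q$ and distortion $\kappa$, satisfies $T_2(X)\le K\kappa Q^{3/2}$.*

*(b) A lifted surrogate for the spectral norm on $n\times n$ matrices, with cost $Q$ and distortion $\kappa$, satisfies $\kappa^2Q^3\log(8Q)\ge cn$.*

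Thus a symmetric norm has a lifted surrogate with polylogarithmic cost and distortion exactly when its type 2 constant is polylogarithmic. For fixed $2<p<\infty$, lifting lowers the cost of $\ell_p$ at distortion $O(\log n)$ from $\widetilde\Omega(n^{1/p})$ to $O(\log n)$. The criterion fails for matrices, since the spectral norm has $T_2=O(\sqrt{\log n})$ [TJ74].

We do not know whether the exponent in (b) is tight. All our lower bounds concern the parameter $CR$, and they do not restrict algorithms that use other structure.

### 1.2 Related work

QSC functions originate with Bach [Bac10]. Methods for minimizing a given QSC function appear in [KSJ18, CJJ+20, ABS21, Doi23, ENV25]. Surrogates have been built for particular norms: for $\ell_\infty$ and $\ell_p$ in [CJJ+20], and for maxima of Euclidean norms in [MP26]. Jambulapati, Liu and Sidford [JLS22] used Lewis weights to remove $n$ from iteration bounds, and the Hölder step in our Section 3.1 is theirs. Our construction for symmetric norms combines entropic smoothing [Nes05] with the rounding of dual vectors from [ANN+17].

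If one asks only for a Lipschitz gradient, softmax is an optimal smoothing of the maximum up to constants; see [SG25]. We are not aware of a published classification for QSC surrogates.

Theorem 1.3 is similar in spirit to Deville's theorem that an infinite-dimensional Banach space with a $C^\infty$ bump function contains $c_0$ or some $\ell_{2k}$ [Dev89]. The inequality behind Theorem 1.4(b) is one half of Pisier's property $(\alpha)$, whose failure for matrix norms is classical [Pis78]. Fawzi [Faw18] proved lower bounds for polyhedral lifts that approximate the positive semidefinite cone. Like him, we use a bound on the low-degree part of a bounded nonnegative function.

### 1.3 Overview of our approach

A QSC function may grow exponentially, which makes its expectations hard to use. We first show that Hessian stability passes to the squared gauge of its level set. This gives a function $F$ that grows like the squared norm and has a stable Hessian at scale $1/Q$.

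For such an $F$, the effect of a small symmetric random step is determined by its covariance, up to a constant *factor*. The errors of a Lindeberg replacement therefore do not accumulate. A sum of many small vectors is controlled by the Gaussian with the same covariance, and this leads to Theorems 1.2 and 1.3. For symmetric norms the argument is more direct: on flat vectors, $\nabla F(x)$ is entrywise comparable to a multiple of $x$.

Lifting escapes this argument, because many small vectors need not have preimages with a small sum. For the spectral norm we instead lift a Gaussian matrix and take the linear part of the lift. We then show that $F$ cannot be much larger on a bilinear Gaussian form than on the corresponding linear form, scaled by $O(Q)$. The spectral norm separates these two forms by a factor $\sqrt n$.

## 2 Preliminaries

**Notation.** For a symmetric matrix $H$ we write $H[u]=u^\top Hu$. The entries of $x^\downarrow$ are the $|x_i|$ in nonincreasing order. For a symmetric norm, $\varphi(k)$ is the norm of a vector with $k$ ones and zeros elsewhere. The variables $g_i,g'_j,G_{ij}$ are independent standard Gaussians.

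**Quasi-self-concordant functions.** A convex $C^2$ function $h$ is $C$-QSC with respect to a seminorm $\|\cdot\|_\diamond$ if
$$\nabla^2h(y)\preceq e^{C\|x-y\|_\diamond}\nabla^2h(x)\quad\text{for all }x,y.$$
For $C^3$ functions this is equivalent to $|\nabla^3h(x)[u,u,v]|\le C\|v\|_\diamond\nabla^2h(x)[u]$. The property is preserved by nonnegative linear combinations. If the cost is $Q$, then
$$\nabla^2h(y)\preceq e\,\nabla^2h(x)\quad\text{whenever }y-x\in(\mathcal L-\mathcal L)/Q.\tag{2}$$

**Normalized level sets.** We call $(h,\mathcal L)$ *normalized* if $\mathcal L=\{h\le1\}$, $h(0)=0$ and $h\ge-1$. We then define the gauge and its symmetrization by
$$N(x)=\inf\{t>0:x\in t\mathcal L\},\qquad\|x\|_{\mathcal L}=\max\{N(x),N(-x)\}.$$

Every unlifted surrogate can be normalized. Replace $h$ by $(h(x)+h(-x))/2$, which is minimized at $0$, and shift and scale its values. The new level set contains $B$ and lies in $\mathcal L\cup-\mathcal L$. So the distortion is preserved, the cost at most doubles, and
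$$\|x\|/\kappa\le\|x\|_{\mathcal L}\le\|x\|.\tag{3}$$

**Lewis weights.** For $p\ge2$, with $\widetilde O(1)$ linear system solves one can compute, with high probability, a vector $w\ge0$ with $\|w\|_1\le2d$ and $\|Ax\|_p^2\le\sum_iw_i^{1-2/p}(Ax)_i^2$ for all $x$ [JLS22, Lemmas 2.5 and 2.6].

**Type and cotype.** The Gaussian type and cotype constants $T_2(X)$ and $C_2(X)$ are the least numbers such that, for all finite families $z_i\in X$,
$$C_2^{-2}\sum_i\|z_i\|^2\le\mathbb E\Big\|\sum_ig_iz_i\Big\|^2\le T_2^2\sum_i\|z_i\|^2 .$$

**Fact 2.1** (Kwapień [Kwa72]). *The Banach–Mazur distance from $X$ to Euclidean space is at most $T_2(X)C_2(X)$.*

**Fact 2.2** (Alon–Milman [AM83]). *Suppose unit vectors $u_1,\dots,u_k$ satisfy $\mathbb E\|\sum_i\varepsilon_iu_i\|\le\lambda$ for independent random signs $\varepsilon_i$. Then their span contains a $K\lambda$-isomorphic copy of $\ell_\infty^m$ with $m\ge c\sqrt k/\lambda$.*

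**Gauge and comparison lemmas.** The next three lemmas, proved in the appendix, drive the lower bounds. In each of them $(h,\mathcal L)$ is normalized and has cost $Q$.

For $x\in\partial\mathcal L$, convexity gives $\gamma_x:=\nabla h(x)^\top x\ge1$. By the implicit function theorem, $N$ is therefore $C^2$ away from $0$. Define
$$\nu_x=\nabla h(x)/\gamma_x,\qquad\|u\|_x^2=\nabla^2h(x)[u]/\gamma_x,\qquad M=\nabla^2(N^2/2).$$
The matrix $M(x)$ is defined for all $x\neq0$ and is constant along rays.

**Lemma 2.1.** *Let $x\in\partial\mathcal L$.*

*(a) $M(x)[u]=(\nu_x^\top u)^2+\|u-(\nu_x^\top u)x\|_x^2$ for all $u$.*

*(b) $\|z-x\|_x^2\le6Q(1-\nu_x^\top z)$ for all $z\in\mathcal L$.*

*(c) $M(x)[u]\le13Q\|u\|_{\mathcal L}^2$ for all $u$.*

*(d) $M(y)\preceq50M(x)$ whenever $\|y-x\|_{\mathcal L}\le1/(300Q)$.*

**Lemma 2.2.** *Let $r=1/(600Q)$. There is an even convex $C^2$ function $F$ with bounded Hessian such that*
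$$\max\{1,\|x\|_{\mathcal L}^2\}\le F(x)\le2(1+\|x\|_{\mathcal L})^2,$$
*and $\nabla^2F(y)\preceq50\nabla^2F(x)$ whenever $\|x-y\|_{\mathcal L}\le r$.*

**Lemma 2.3.** *For a centered Gaussian vector $\Gamma$, write $\sigma(\Gamma)=(\mathbb E\|\Gamma\|_{\mathcal L}^2)^{1/2}$.*

*(a) For all vectors $z_i$,*
$$\sigma\Big(\sum_ig_iz_i\Big)^2\le2\max_{x\in\partial\mathcal L}\sum_iM(x)[z_i]\le26Q\sum_i\|z_i\|_{\mathcal L}^2 .$$

*(b) Let $u_1,\dots,u_k$ be i.i.d. symmetric random vectors with $\|u_i\|_{\mathcal L}\le1$, and let $\Gamma$ have the covariance of $u_1$. Then*
$$\mathbb E\Big\|\sum_iu_i\Big\|_{\mathcal L}\le K\big(Q+\sqrt k\,\sigma(\Gamma)\big).$$

*(c) For all vectors $z_{ij}$,*
$$\mathbb E\Big\|\sum_{i,j}g_ig'_jz_{ij}\Big\|_{\mathcal L}\le KQ\,\sigma\Big(\sum_{i,j}G_{ij}z_{ij}\Big).$$

## 3 $\ell_p$-Regression with Lewis Weights

We begin with Theorem 1.2, where both directions are short. We work in $V=\operatorname{im}(A)$ with the norm $\|\cdot\|_p$.

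### 3.1 Surrogate

Let $s$ and $\Lambda$ satisfy (1), and define on $V$
$$h(y)=\sum_i\big(|y_i|^p+s_iy_i^2\big),\qquad\mathcal L=\{h\le2\}.$$
Hölder's inequality gives $\sum_is_iy_i^2\le\|y\|_p^2$. Hence $B\subseteq\mathcal L\subseteq2^{1/p}B$, and $R\le3$ in the norm $\|\cdot\|_p$.

**Lemma 3.1.** *On $V$, the function $h$ is $3p\Lambda^{2/(p-2)}$-QSC with respect to $\|\cdot\|_p$.*

*Proof.* Fix $u,v\in V$ with $\|v\|_p=1$, and put $\theta=3\Lambda^{2/(p-2)}$. The function
$$\nabla^2h(y)[u]=p(p-1)\sum_i|y_i|^{p-2}u_i^2+2\sum_is_iu_i^2$$
is locally Lipschitz in $y$. Its derivative along $v$, where it exists, has absolute value at most $p(p-1)(p-2)\sum_i|y_i|^{p-3}|v_i|u_i^2$.

Separating the cases $|v_i|\le\theta|y_i|$ and $|v_i|>\theta|y_i|$ gives
$$|y_i|^{p-3}|v_i|\le\theta|y_i|^{p-2}+\theta^{3-p}|v_i|^{p-2}.$$
By Hölder's inequality and (1),
$$\sum_i|v_i|^{p-2}u_i^2\le\|u\|_p^2\le\Lambda^2\sum_is_iu_i^2.$$
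Finally, $p(p-1)\theta^{2-p}\Lambda^2=p(p-1)3^{2-p}\le2$ for $p\ge3$. So the derivative is at most $(p-2)\theta\,\nabla^2h(y)[u]$ in absolute value. Integrating along $v$ proves the claim. ∎

This is the upper bound of Theorem 1.2. With Lewis weight overestimates we take $s_i=(w_i/2d)^{1-2/p}$, which satisfies (1) with $\Lambda^{2/(p-2)}=(2d)^{1/p}$. For $A=I_d$, every admissible $s$ has an entry that is at most $d^{2/p-1}$, so $\Lambda_p(I_d)^{2/(p-2)}\ge d^{1/p}$.

### 3.2 Lower bound

Take a normalized surrogate with distortion $2$ and cost $Q$, and let $\Lambda=\Lambda_p(A)$. Let $u$ range over random unit vectors of $V$, and let $s\ge0$ range over $\|s\|_{p/(p-2)}\le1$. The minimax theorem gives
$$\Lambda^{-2}=\max_s\min_u\sum_is_i\,\mathbb Eu_i^2=\min_u\big\|(\mathbb Eu_i^2)_i\big\|_{p/2}.$$
Fix a minimizing $u$ and multiply it by a random sign. A Gaussian $\Gamma$ with the same covariance has $\mathbb E|\Gamma_i|^p\le(p\,\mathbb Eu_i^2)^{p/2}$. By (3), it follows that $\sigma(\Gamma)\le\sqrt p/\Lambda$.

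Let $u^{(1)},\dots,u^{(k)}$ be independent copies of $u$. Averaging over their signs, with Jensen's inequality and Khintchine's inequality in each coordinate, gives
$$\mathbb E\Big\|\sum_ju^{(j)}\Big\|_p\ge c\,\mathbb E\Big\|\Big(\sum_j(u^{(j)})^2\Big)^{1/2}\Big\|_p\ge c\,k^{1/p}.$$
Lemma 2.3(b) and (3) now yield $k^{1/p}\le K(Q+\sqrt{kp}/\Lambda)$ for every $k$.

Put $\xi=Q^2\Lambda^2/p$. If $\xi\ge1$, the choice $k=\lceil\xi\rceil$ gives $\xi\le(KQ)^p$. The same bound is trivial if $\xi<1$. Hence $Q^{p-2}\ge\Lambda^2/(pK^p)$. Since $(pK^p)^{1/(p-2)}\le3K^3$ for $p\ge3$, Theorem 1.2 follows. ∎

## 4 Symmetric Norms

In this section we prove Theorem 1.1.

### 4.1 Surrogate

Let $\tau=\tau_\kappa(X)$, and let $k\le n$ be the largest integer with $\varphi(k)\le3\tau$. Let $x_{\rm top}$ keep the $k$ entries of $x$ that are largest in absolute value, and set the others to zero. Let $\bar x_i=\min\{|x_i|,x_k^\downarrow\}$. Then $\|x\|\le\|x_{\rm top}\|+\|\bar x\|$. We build one function for each term.

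**Lemma 4.1.** *There is a function $h_1\ge0$ that is $K\tau\log n$-QSC with respect to $\|\cdot\|_\infty$, such that $h_1\le1$ on $B$, and $h_1(x)\le3$ implies $\|x_{\rm top}\|\le24$.*

*Proof.* We first reduce to polynomially many dual vectors. Let $\mathcal A$ be the set of nonincreasing $a\in\mathbb R^n_{\ge0}$ such that:

- $a$ has dual norm at most $1$ and is supported on $[k]$;
- $a$ is constant on each block $[2^j,2^{j+1})\cap[k]$;
- each nonzero entry is a power of two in $[1/(16n),1]$.

Each such $a$ is a monotone sequence of $O(\log n)$ values from a set of size $O(\log n)$. Hence $|\mathcal A|\le n^{O(1)}$. Also $\|a\|_1\le\varphi(k)\le3\tau$.

By duality, $\|x_{\rm top}\|=b^\top x^\downarrow$ for some nonincreasing $b\ge0$ that is supported on $[k]$ and has dual norm at most $1$. Replace the entries of block $j$ by $b_{2^j}/2$. The new $i$-th entry lies between $b_i/2$ and $b_{\lceil i/2\rceil}/2$, so the dual norm is still at most $1$. Rounding down gives $a\in\mathcal A$ with $a_i\ge b_i/4-1/(8n)$. Since $\|x\|_\infty\le\|x_{\rm top}\|$, we obtain
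$$\|x_{\rm top}\|/8\le\max_{a\in\mathcal A}a^\top x^\downarrow\le\|x\|.\tag{4}$$

Next we smooth each $a^\top x^\downarrow$. Put $\delta=1/(3\tau\log(2en))$ and $\psi(t)=\delta\log(1+e^{t/\delta})$. For $1\le l\le k$ define
$$S_l(x)=\min_{t\in\mathbb R}\Big\{lt+\sum_{i,\pm}\psi(\pm x_i-t)\Big\}.$$
By duality, $S_l(x)$ is the maximum of $\sum_{i,\pm}\big(\pm x_iq_{i,\pm}+\delta\,\mathrm{ent}(q_{i,\pm})\big)$ over $q\in[0,1]^{2n}$ with sum $l$, where $\mathrm{ent}$ is the binary entropy. Therefore
$$0\le S_l(x)-\sum_{i\le l}x_i^\downarrow\le\delta l\log(2en),\qquad\|\nabla S_l\|_1\le l.$$

The minimizer $t(x)$ solves $\sum_{i,\pm}\psi'(\pm x_i-t)=l$. It is smooth, and it is $1$-Lipschitz in $\|\cdot\|_\infty$ because $\psi'$ is increasing. The Hessian of a partial minimum is a Schur complement, so
$$\nabla^2S_l(x)[u]=\min_{\eta\in\mathbb R}\sum_{i,\pm}\psi''(\pm x_i-t(x))\,(\pm u_i-\eta)^2 .$$
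The function $\log\psi''$ is $1/\delta$-Lipschitz, and $\psi''\le\psi'/\delta$. Hence $S_l$ is $2/\delta$-QSC and $\nabla^2S_l[u]\le l\|u\|_\infty^2/\delta$.

Let $S_a=\sum_{l\le k}(a_l-a_{l+1})S_l$, with $a_{k+1}=0$. Since $\sum_l l(a_l-a_{l+1})=\|a\|_1\le3\tau$, this function is $2/\delta$-QSC and satisfies
$$0\le S_a(x)-a^\top x^\downarrow\le1,\qquad\|\nabla S_a\|_1\le3\tau,\qquad\nabla^2S_a[u]\le3\tau\|u\|_\infty^2/\delta .$$

Finally, put $L=\log(3|\mathcal A|)$ and
$$h_1=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}e^{L(S_a-2)}.$$
By (4), $h_1\le1$ on $B$. If $h_1(x)\le3$, then $S_a(x)\le3$ for all $a$, and (4) gives $\|x_{\rm top}\|\le24$.

To bound the QSC parameter, let $f=L(S_a-2)$ and denote directional derivatives by subscripts. Then $(e^f)_{uu}=e^f(f_{uu}+f_u^2)$ and
$$(e^f)_{uuv}=f_v\,(e^f)_{uu}+e^f(f_{uuv}+2f_uf_{uv}).$$
Convexity gives $|2f_uf_{uv}|\le\sqrt{f_{vv}}\,(f_{uu}+f_u^2)$. So $e^f$ is QSC with parameter
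$$3L\tau+2/\delta+\sqrt{3L\tau/\delta}\le K\tau\log n.\qquad∎$$

**Lemma 4.2.** *If $k<n$, there is a function $h_2\ge0$ with $h_2(0)=0$ that is $5\tau$-QSC with respect to $\|\cdot\|_\infty$, such that $h_2\le2$ on $B$, and $h_2(x)\le3$ implies $\|\bar x\|\le5\kappa$.*

*Proof.* We have $\varphi(k)\ge\varphi(k+1)-1>\tau$. Hence every nonzero $\bar x$ is $\tau$-flat. Choose $\alpha$ with $\alpha\|y\|_2\le\|y\|\le\kappa\alpha\|y\|_2$ for all $\tau$-flat $y$. Then $\lambda:=\alpha\sqrt k\le\varphi(k)\le3\tau$. Define
$$h_2(x)=\frac1k\sum_i\rho(\lambda x_i),\qquad\rho(t)=\sqrt{1+t^2}-1 .$$
Since $|\rho'''|\le\frac32\rho''$, the function $h_2$ is $5\tau$-QSC.

Let $x\in B$. Averaging $|x_{\rm top}|$ over permutations of its $k$ positions gives $\varphi(k)\|x_{\rm top}\|_1/k\le1$. As $\rho(t)\le\min\{|t|,t^2\}$,
$$h_2(x)\le\lambda\|x_{\rm top}\|_1/k+\alpha^2\|\bar x\|_2^2\le2 .$$

Conversely, $h_2(x)\le3$ forces $\lambda x_k^\downarrow\le4$. We have $\rho(t)\ge t^2/6$ for $|t|\le4$. Thus $\alpha^2\|\bar x\|_2^2\le6h_2(\bar x)\le18$, and so $\|\bar x\|\le5\kappa$. ∎

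Take $h=h_1+h_2$, omitting $h_2$ if $k=n$, and let $\mathcal L=\{h\le3\}$. Then $B\subseteq\mathcal L\subseteq(24+5\kappa)B$. On $\mathcal L$ we have $\|x\|_\infty\le24$, so $R\le48$. This proves the upper bound of Theorem 1.1.

### 4.2 Lower bound

Take a normalized surrogate with cost $Q$ and distortion $\kappa$. Average the function of Lemma 2.2 over all signed permutations. By (3), the resulting invariant function $F$ satisfies
$$\|x\|^2/\kappa^2\le F(x)\le2(1+\|x\|)^2.$$
Its Hessian changes by a factor of at most $50$ between points with $\|x-y\|\le r$.

**Lemma 4.3.** *If $x,y\in[0,r/2]^n$ and $\|y\|_2\ge50^2\|x\|_2$, then $F(y)\ge F(x)$.*

*Proof.* Let $z\in[0,r/2]^n$ and $\lambda(z)=\partial_{11}F(z)$. Swapping $z_1$ and $z_i$ moves $z$ by at most $r$. By invariance, $\partial_{ii}F(z)$ is therefore within a factor $50$ of $\lambda(z)$.

Decreasing $z_i$ to $0$ also moves $z$ by at most $r$, and $\partial_iF$ vanishes when $z_i=0$. Integrating in $z_i$ gives
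$$50^{-2}\lambda(z)z_i\le\partial_iF(z)\le50^2\lambda(z)z_i .$$

Follow the path $z_i(t)=\sqrt{(1-t)x_i^2+ty_i^2}$, ignoring coordinates with $x_i=y_i=0$. For $0<t<1$,
$$\frac{d}{dt}F(z)=\frac12\sum_i\frac{\partial_iF(z)}{z_i}(y_i^2-x_i^2)\ge\frac{\lambda(z)}2\Big(50^{-2}\|y\|_2^2-50^2\|x\|_2^2\Big)\ge0.\qquad∎$$

Let $x,y$ be any two $(6\kappa/r)$-flat vectors. We may assume that they are nonnegative, and we scale them so that $\|x\|=3\kappa$ and $\|y\|=1$. Both then lie in $[0,r/2]^n$, and $F(x)\ge9>8\ge F(y)$. Lemma 4.3 gives $\|y\|_2<50^2\|x\|_2$, that is,
$$\frac{\|x\|}{\|x\|_2}<7500\kappa\,\frac{\|y\|}{\|y\|_2}.$$
Therefore $\tau_{7500\kappa}(X)\le6\kappa/r=3600\kappa Q$. This completes the proof of Theorem 1.1. ∎

## 5 General Norms

We now prove Theorem 1.3. Normalize the surrogate and put $\eta=6\kappa\sqrt Q/D$. We may assume $\eta\le1$, since otherwise a line is a large enough subspace.

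By (3), the norm $\|\cdot\|_{\mathcal L}$ has distance at least $D/\kappa$ from Euclidean space. By Lemma 2.3(a), its type 2 constant is at most $\sqrt{26Q}$. Fact 2.1 shows that its cotype 2 constant exceeds $1/\eta$. So there are nonzero vectors $z_i$ with
$$\sum_i\|z_i\|_{\mathcal L}^2=1,\qquad\sigma\Big(\sum_ig_iz_i\Big)\le\eta .$$

Choose $i$ with probability $\|z_i\|_{\mathcal L}^2$, and let $u=\pm z_i/\|z_i\|_{\mathcal L}$ with a random sign. The covariance of $u$ is $\sum_iz_iz_i^\top$. Apply Lemma 2.3(b) to $k=\lceil Q^2/\eta^2\rceil$ copies of $u$. Some realization $u_1,\dots,u_k$ consists of unit vectors with
$$\mathbb E_\varepsilon\Big\|\sum_j\varepsilon_ju_j\Big\|_{\mathcal L}\le KQ.$$

Fact 2.2 gives a $KQ$-isomorphic copy of $\ell_\infty^m$ with $m\ge c\sqrt k/Q\ge c/\eta$. Returning to the norm of $X$ loses a factor $\kappa$ in the isomorphism constant. ∎

## 6 Auxiliary Variables

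In this section we prove Theorem 1.4. The level set of a lifted surrogate need not be symmetric, so we first bound its asymmetry.

**Lemma 6.1.** *If $x^*$ minimizes $h$ and $z\in\mathcal L$, then $x^*-(z-x^*)/(3Q)\in\mathcal L$.*

*Proof.* Let $v=(z-x^*)/(3Q)$. By (2), the Hessians at $x^*-tv$ and $x^*+tv$ agree up to a factor $e$ for $t\in[0,1]$. Taylor's formula and convexity give
$$h(x^*-v)-h(x^*)\le e\big(h(x^*+v)-h(x^*)\big)\le\tfrac e3\big(h(z)-h(x^*)\big).\qquad∎$$

Let $P_0$ be the linear part of $P$. If $(h,\mathcal L)$ is normalized, the identity $P_0u=(P(u)-P(-u))/2$ gives
$$\|P_0u\|\le\kappa\|u\|_{\mathcal L}.\tag{5}$$

### 6.1 Symmetric norms

Let $T=T_2(X)$, and let $l$ range over the $J=\lfloor\log_2n\rfloor+1$ powers of two in $[1,n]$. Introduce one vector $z_l\in\mathbb R^n$ for each $l$. With $L=\log(4nJ)$, define
$$h(x,z)=\frac1J\sum_l\Big(\frac{\varphi(l)^2}{2T^2l}\|x-z_l\|_2^2+\frac1n\sum_i\frac{\cosh(L\varphi(l)z_{l,i})}{\cosh L}\Big).$$
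Let $\mathcal L=\{h\le2\}$ and $P(x,z)=x$.

The function $h$ is $L$-QSC with respect to the seminorm $\max_l\varphi(l)\|z_l\|_\infty$. This seminorm is at most $2$ on $\mathcal L$, so the cost is at most $4L$.

Let $x\in B$. Let $z_l$ be $x$ with its $l$ largest entries in absolute value set to zero, so that $\varphi(l)\|z_l\|_\infty\le1$. Form a Gaussian sum of the $l$ cyclic shifts of $x-z_l$ within those $l$ positions. Each of these $l$ coordinates of the sum has variance $\|x-z_l\|_2^2$. Jensen's inequality and the definition of $T$ give
$$\sqrt{2/\pi}\,\varphi(l)\|x-z_l\|_2\le T\sqrt l .$$
Hence $h(x,z)\le2$, and $B\subseteq P(\mathcal L)$.

Conversely, let $(x,z)\in\mathcal L$. We have $x_l^\downarrow\le\|z_l\|_\infty+\|x-z_l\|_2/\sqrt l$. Splitting $x^\downarrow$ into dyadic blocks and applying Cauchy–Schwarz gives
$$\|x\|\le\sum_l\varphi(l)x_l^\downarrow\le2J+2TJ .$$
This proves the first claim of Theorem 1.4(a).

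For the second claim, take any lifted surrogate and normalize it with the origin at a minimizer. Lemma 6.1 gives $\|z\|_{\mathcal L}\le3Q$ on $\mathcal L$. Each $x\in B$ equals $P_0(z-z')/2$, where $z,z'\in\mathcal L$ are preimages of $x$ and $-x$. So every $x$ has a preimage under $P_0$ of norm at most $3Q\|x\|$. Applying Lemma 2.3(a) to these preimages and using (5), we get $T_2(X)\le3\kappa Q\sqrt{26Q}$. ∎

### 6.2 The spectral norm

Let $\|\cdot\|$ be the spectral norm, let $G=(G_{ij})$, and let $x^*$ minimize $h$. Let $\Phi(G)\in\mathcal L$ be the preimage of $G/\|G\|$ of least Euclidean length, and put
$$Z=(\Phi(G)+x^*)/2\in\mathcal L.$$

Move the origin to $\mathbb EZ$. It is then the midpoint of $x^*$ and a point of $\mathcal L$. So after arranging $h(0)=0$ and $\mathcal L=\{h\le1\}$, convexity gives $h(x^*)\ge-1$. Thus $(h,\mathcal L)$ is normalized.

Define $z_{ij}=\mathbb E[G_{ij}Z]$. We estimate both sides of Lemma 2.3(c).

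**Lemma 6.2.** *We have $\mathbb E\|\sum_{i,j}g_ig'_jz_{ij}\|_{\mathcal L}\ge c\sqrt n/\kappa$.*

*Proof.* We have $P_0z_{ij}=\frac12\mathbb E[G_{ij}G/\|G\|]$. By invariance under signed permutations of rows and columns, this equals $\beta e_ie_j^\top$, where
$$\beta=\frac1{2n^2}\,\mathbb E\frac{\|G\|_F^2}{\|G\|}\ge\frac{(\mathbb E\|G\|_F)^2}{2n^2\,\mathbb E\|G\|}\ge\frac c{\sqrt n}.$$
Here we used Cauchy–Schwarz and the standard bound $\mathbb E\|G\|\le2\sqrt n$. So $P_0$ maps the bilinear form to $\beta gg'^\top$, whose expected norm is at least $c\beta n$. Now apply (5). ∎

**Lemma 6.3.** *We have $\sigma(\sum_{i,j}G_{ij}z_{ij})^2\le KQ\log(8Q)$.*

*Proof.* Fix $x\in\partial\mathcal L$. Lemma 2.1(b) with $z=0$ gives $\|x\|_x^2\le6Q$. By Lemma 2.1(a), it follows that
$$M(x)[u]\le2\|u\|_x^2+13Q(\nu_x^\top u)^2 .$$

For the first term, note that $z_{ij}=\mathbb E[G_{ij}(Z-x)]$. Bessel's inequality, Lemma 2.1(b) and $\mathbb EZ=0$ give
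$$\sum_{i,j}\|z_{ij}\|_x^2\le\mathbb E\|Z-x\|_x^2\le6Q .$$

For the second term, let $\ell(z)=1-\nu_x^\top z$, which is nonnegative on $\mathcal L$. Since $-x^*=\mathbb E\Phi(G)\in\mathcal L$, we have $\ell(x^*)\le2$. Lemma 6.1 then gives $\ell\le(1+3Q)\ell(x^*)\le8Q$ on $\mathcal L$.

So $\ell(Z)$ is a probability density with respect to the law of $G$, and it is bounded by $8Q$. Let $b=\mathbb E[\ell(Z)G]$, whose entries are $-\nu_x^\top z_{ij}$. By Jensen's inequality,
$$e^{\|b\|_F^2}\le\mathbb E\big[\ell(Z)e^{\langle b,G\rangle}\big]\le8Q\,e^{\|b\|_F^2/2}.$$
Hence $\sum_{i,j}(\nu_x^\top z_{ij})^2\le2\log(8Q)$. The first inequality of Lemma 2.3(a) finishes the proof. ∎

Lemmas 2.3(c), 6.2 and 6.3 give $\sqrt n/\kappa\le KQ\sqrt{Q\log(8Q)}$. This is Theorem 1.4(b).

## A Gauge Lemmas

### A.1 Proof of Lemma 2.1

**(a)** We have $\nabla N(x)=\nu_x$, and homogeneity gives $\nabla^2N(x)x=0$. Differentiate $h=1$ and $N=1$ twice along a curve in $\partial\mathcal L$ with velocity $w$. Comparing the results gives $\nabla^2N(x)[w]=\|w\|_x^2$ whenever $\nu_x^\top w=0$. Now use $M(x)=\nu_x\nu_x^\top+\nabla^2N(x)$.

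**(b)** The point $x+(z-x)/Q$ lies in $\mathcal L$. Taylor's formula and (2) give
$$0\ge h\Big(x+\frac{z-x}Q\Big)-h(x)\ge\frac{\gamma_x}Q(\nu_x^\top z-1)+\frac{\gamma_x}{2eQ^2}\|z-x\|_x^2 .$$
Rearranging and using $2e\le6$ proves the claim.

**(c)** Let $\|u\|_{\mathcal L}\le1$. Applying (b) to $z=\pm u$ gives $|\nu_x^\top u|\le1$. Averaging the two inequalities gives
$$\|u\|_x^2+\|x\|_x^2\le6Q.\tag{6}$$
By (a), $M(x)[u]\le1+12Q$.

**(d)** Put $\delta=1/(300Q)$ and $x'=y/N(y)$, so that $M(y)=M(x')$. Since $|N(y)-1|\le\delta$, we can write
$$\Delta:=x'-x=v+\beta x,\qquad\|v\|_{\mathcal L}\le2\delta,\quad|\beta|\le2\delta.$$
In particular $\Delta\in4\delta(\mathcal L-\mathcal L)$, so (2) applies along the segment from $x$ to $x'$. We also have $|\nu_x^\top\Delta|\le4\delta$, and (6) gives
$$\|\Delta\|_x\le4\delta\sqrt{6Q}\le\frac1{30\sqrt Q},\qquad\|x'\|_x\le\frac52\sqrt Q .$$

Integrating the Hessian along the segment gives, for every $w$,
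$$|(\nabla h(x')-\nabla h(x))^\top w|\le e\gamma_x\|\Delta\|_x\|w\|_x.\tag{7}$$
With $w=x'$ this yields $\gamma_{x'}/\gamma_x\ge1-4\delta-e/12\ge1/2$. Consequently $\|\cdot\|_{x'}^2\le2e\|\cdot\|_x^2$.

Suppose $\nu_x^\top w=0$. Then (7) gives $|\nu_{x'}^\top w|\le2e\|\Delta\|_x\|w\|_x$. Hence
$$|\nu_{x'}^\top w|\le\|w\|_x,\qquad\|w-(\nu_{x'}^\top w)x'\|_x\le2\|w\|_x.$$
By (a), $M(y)[w]\le(1+8e)\|w\|_x^2\le23\|w\|_x^2$.

For the radial direction, Euler's identity $M(y)[y]=N(y)^2$ and (c) give
$$M(y)[x]\le2N(y)^2+2M(y)[y-x]\le2(1+\delta)^2+26Q\delta^2\le3 .$$

Finally, write any $u$ as $\alpha x+w$ with $\nu_x^\top w=0$. Then $M(x)[u]=\alpha^2+\|w\|_x^2$, while $M(y)[u]\le6\alpha^2+46\|w\|_x^2$. ∎

### A.2 Proof of Lemma 2.2

The stability radius of $M$ shrinks near the origin, so we add a coordinate to stay away from it. The function $\widehat h(x,t)=h(x)+t^2$ is normalized. It has cost $Q$ with respect to the seminorm that ignores $t$. Let $\widehat N$ be its gauge.

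We have $\widehat N(x,0)=N(x)$ and $\widehat N(0,1)=1$, and $\widehat N$ is even in $t$. Moreover $|t|\le\sqrt2$ on the level set, because $h\ge-1$. Therefore
$$\max\{1/2,N(x)\}\le\widehat N(x,1)\le1+N(x).$$

Let $F(x)=\widehat N(x,1)^2+\widehat N(-x,1)^2$. This function is even and convex, so $F\ge F(0)=2$. The other bounds on $F$ follow from the display. Its Hessian is bounded by Lemma 2.1(c).

By Lemma 2.1(d) and homogeneity, the Hessian of $\widehat N^2$ grows by a factor of at most $50$ within distance $\widehat N(x,1)/(300Q)\ge r$ of $(x,1)$. This gives the stability claim. ∎

## B Gaussian Comparison Lemmas

In this appendix $\|\cdot\|$ means $\|\cdot\|_{\mathcal L}$, and $F$ and $r$ are those of Lemma 2.2.

### B.1 Proof of Lemma 2.3(a) and (b)

**(a)** Let $\Gamma=\sum_ig_iz_i$, where not all $z_i$ are zero. The gradient of $N^2/2$ is Lipschitz by Lemma 2.1(c). Euler's identity and Gaussian integration by parts give
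$$\mathbb EN(\Gamma)^2=\mathbb E\big[\nabla(N^2/2)(\Gamma)^\top\Gamma\big]=\mathbb E\sum_iM(\Gamma)[z_i].$$
Now use $\|\Gamma\|^2\le N(\Gamma)^2+N(-\Gamma)^2$ and Lemma 2.1(c).

**(b)** Let $\Sigma$ be the covariance of $u_1$. By symmetry and Taylor's formula, every $x$ satisfies
$$\mathbb EF(x+ru_1)-F(x)\le25r^2\langle\nabla^2F(x),\Sigma\rangle.\tag{8}$$
Let $S_t$ be the sum of a $\mathrm{Poisson}(t)$ number of independent copies of $u_1$, taken independently of $\Gamma$. Put
$$x_t=rS_t+r\sqrt{50(k-t)}\,\Gamma.$$
For $0<t<k$, the derivative of $\mathbb EF(x_t)$ is the expected difference between the left and right sides of (8) at $x=x_t$. It is therefore nonpositive. Comparing $t=k$ with $t=0$ gives
$$r^2\,\mathbb E\|S_k\|^2\le2\big(1+r\sqrt{50k}\,\sigma(\Gamma)\big)^2 .$$

A $\mathrm{Poisson}(k)$ variable is at least $k$ with probability at least $1/2$. Also, $\mathbb E\|u_1+\dots+u_j\|^2$ is nondecreasing in $j$. Hence $\mathbb E\|u_1+\dots+u_k\|^2\le2\,\mathbb E\|S_k\|^2$, and the claim follows. ∎

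### B.2 Proof of Lemma 2.3(c)

A seminorm $\mu$ has Euclidean Lipschitz constant at most $\sqrt{\pi/2}\,\mathbb E\mu(g)$. By the Gaussian Poincaré inequality, $\mathbb E\mu(g)^2\le3(\mathbb E\mu(g))^2$. By Gaussian concentration, $\mathbb E\,50^{2\mu(g)}\le K$ whenever $\mathbb E\mu(g)\le1$.

We first prove a decoupling lemma.

**Lemma B.1.** *Let $\mu$ be a seminorm, and let $W(g)$ be a positive semidefinite matrix that depends continuously on $g$. Suppose $W(g')\preceq50W(g)$ whenever $\mu(g-g')\le1$. Then*
$$\mathbb E\,W(g)[g]\le K(1+\mathbb E\mu(g))^2\,\mathbb E\operatorname{tr}W(g).$$

*Proof.* Put $\theta=1/(2+2\mathbb E\mu(g))$, $\bar\theta=\sqrt{1-\theta^2}$ and $\omega=\mathbb E\operatorname{tr}W(g)$. Let $p,q$ be independent standard Gaussian vectors. Then
$$g=\bar\theta p+\theta q,\qquad g'=\bar\theta q-\theta p$$
are also independent standard Gaussian vectors. Let $V=W(\bar\theta p)$.

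The event $\mathcal E=\{\theta\mu(q)\le1\}$ is independent of $p$ and has probability at least $1/2$. On it, $V\preceq50W(g)$. Hence $\mathbb E\operatorname{tr}V\le100\omega$. Since $\theta p=\bar\theta q-g'$, we also get
$$\tfrac12\theta^2\,\mathbb EV[p]\le\mathbb E\big[\mathbf 1_{\mathcal E}V[\theta p]\big]\le2\,\mathbb EV[q]+100\,\mathbb EW(g)[g']\le300\omega .$$

Chaining the hypothesis along a segment gives $W(g)\preceq\zeta V$ with $\zeta=50^{1+\theta\mu(q)}$. Here $\mathbb E\zeta^2\le K$, and $\zeta$ is independent of $p$. Conditionally on $p$, we have $\mathbb E(V[q])^2\le3(\operatorname{tr}V)^2$. By Cauchy–Schwarz,
$$\mathbb EW(g)[g]\le2\,\mathbb E\zeta\cdot\mathbb EV[p]+2\,\mathbb E\big[\zeta V[q]\big]\le K\omega/\theta^2.\qquad∎$$

We now prove Lemma 2.3(c). Let $Y(g,a)=\sum_{i,j}g_ia_jz_{ij}$ and $\Gamma=\sum_{i,j}G_{ij}z_{ij}$. Let $m(a)=\mathbb E_g\|Y(g,a)\|$, which is a seminorm in $a$. Unless all $z_{ij}$ vanish, we may scale them so that $\mathbb Em(g')=20$. Define
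$$U(s,a)=\mathbb E\,F\big(Y(g,a)+\sqrt s\,\Gamma\big).$$
Since $F$ has a bounded continuous Hessian, $U$ is $C^1$ in $s$ and $C^2$ in $a$.

For fixed $s$, $a$ and $\Gamma$, put
$$W(g)[b]=\sum_j\nabla^2F\big(Y(g,a)+\sqrt s\,\Gamma\big)\Big[\sum_ib_iz_{ij}\Big].$$
Then $\partial_sU=\frac12\mathbb E\operatorname{tr}W(g)$, and the Laplacian in $a$ is $\Delta_aU=\mathbb EW(g)[g]$. Apply Lemma B.1 conditionally on $\Gamma$, with $\mu(g)=\|Y(g,a)\|/r$. For a suitable $\lambda=KQ$ we obtain
$$\tfrac12\Delta_aU\le\lambda^2\partial_sU\quad\text{whenever }m(a)\le720.\tag{9}$$

Let $(a_t)_{t\in[0,1]}$ be a standard Brownian motion. The process $m(a_t)$ is a nonnegative submartingale with final mean $20$. By Doob's inequality, the event $\mathcal E$ that it stays below $720$ has probability at least $35/36$.

By Itô's formula and (9), the process $U(\lambda^2(1-t),a_t)$, stopped when $m(a_t)$ reaches $720$, is a nonnegative supermartingale. Since $F\ge\|\cdot\|$, we have $U(0,a)\ge m(a)$. By Cauchy–Schwarz,
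$$\mathbb EF(\lambda\Gamma)=U(\lambda^2,0)\ge\mathbb E\big[\mathbf 1_{\mathcal E}\,m(a_1)\big]\ge20-\frac{20\sqrt3}6>8 .$$

On the other hand, $\mathbb EF(\lambda\Gamma)\le2(1+\lambda\sigma(\Gamma))^2$. Hence $\lambda\sigma(\Gamma)>1$, and
$$\mathbb E\|Y(g,g')\|=20\le20\lambda\,\sigma(\Gamma)\le KQ\,\sigma(\Gamma).\qquad∎$$
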